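# A Cancellation Proof That Lazy Inference in Linked Junction Forests Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang and Chen showed that lazy inference in the linked junction forest of a finite-state multiply sectioned Bayesian network yields exact marginals. We give a self-contained proof based on one elementary identity for subtrees. When a local junction tree is cut into one piece per linkage, the divisions made by the algorithm cancel the local messages that cross the cuts. Zero probabilities are allowed. The proof extends to observations of positive probability, provided agents forward them and enter them into received messages as well as into local tables.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [11, 8] distributes a Bayesian network over a tree of agents. Xiang and Jensen [10] brought lazy propagation [4] to this setting with several run-time structures per agent. Xiang and Chen [9] did so with one junction tree per agent. Their main result, Theorem 7 of [9], says that after communication each agent holds the exact marginal on its own variables.

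Their proof quotes the correctness of Shafer–Shenoy propagation [5] and the fact that a linkage tree is a junction tree [8]. It then writes the marginal on an interface as a product of linkage marginals divided by separator marginals, and ends with an induction that removes agents. The substance lies in the product formula, which goes back to earlier work on MSBNs [11, 7]. That step relies on two further facts: the interface marginal factorizes along the linkage tree, and a potential that factorizes along a junction tree obeys such a formula.

We replace these ingredients by one identity for subtrees. Multiplying the identity over suitable pieces of a local tree, and summing, gives the interface formula directly. Applying it to a single node gives exactness, both for agents and for clusters. The proofs quote no earlier result.

The identity itself is classical. It is the leaf-elimination argument of Shafer and Shenoy [6], and Dawid [1] has a subtree version for HUGIN propagation. Pairing the two messages on a link is the usual way to show that propagation reparameterizes a distribution [3]. Madsen and Jensen [4] noted that HUGIN division amounts to discarding factors. Our contribution is to apply the pairing to the pieces determined by a linkage tree, which makes a factorization theory for that tree unnecessary.

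Sections 2 to 4 restate the setting and the algorithm. Section 5 contains the whole proof of the main theorem. Section 6 treats observations.

## 2 Overview of MSBNs

### 2.1 Multiply Sectioned Bayesian Networks

Every variable has finitely many states. A *potential* is a nonnegative function of a set of variables. For a potential $B$ over $N$ and $X\subseteq N$, put $B^{\downarrow X}=\sum_{N\setminus X}B$. We write $f\propto g$ if $f=cg$ for a constant $c>0$. An empty product is $1$.

A *junction tree* (JT) is a tree whose nodes are sets of variables, called *clusters*, such that the clusters containing any given variable form a subtree. Subtrees are nonempty and connected. We write $C\sim D$ for adjacent clusters and call $C\cap D$ their *separator*.

In an MSBN, agent $A_i$ has a *subdomain* $N_i$. The subdomains are the clusters of a JT, the *hypertree*, whose separators are called *interfaces* or *d-sepsets*. Each conditional probability table belongs to one agent whose subdomain contains its variables. The product of all the tables is the joint distribution $P$. We need no other property of MSBNs.

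### 2.2 Linked Junction Forest

Agent $A_i$ has a *local JT* $T_i$ over $N_i$, and places each of its tables in a cluster containing the variables of that table. Let $\beta_i$ be the product of these tables. The *joint system potential* is $B_F=\prod_i\beta_i$.

Interfaces are organized by Xiang's construction [7, 8]:

**Definition 1** *Let $T$ be a local JT and $I$ one of its interfaces. Apply the following operations for as long as possible.*

1. *Delete a variable that is outside $I$ and occurs in only one cluster.*
2. *If a cluster is contained in an adjacent one, merge it into that cluster by contracting their link.*

*If only the variables of $I$ remain, the resulting tree $L$ is a* linkage tree. *Its clusters are* linkages, *and its separators are the intersections of adjacent linkages.*

In a *linked junction forest* (LJF), the two local JTs at each interface have linkage trees with the same linkages. In each of the two JTs, one cluster containing a linkage $Q$ is designated as the *host* of $Q$. As in [9], the LJF is given.

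## 3 Overview of Lazy Propagation

Lazy propagation stores a product as a list of its factors. To sum out a variable, it multiplies the factors that mention the variable and sums their product. By distributivity, this sums the product of the whole list. If no factor mentions the variable, the list is left alone, and only a positive constant is lost. We may therefore identify each list with its product.

Let each cluster $C$ of a JT carry a potential $\phi_C$. An inward pass to a root and an outward pass send one message in each direction over every link. Cluster $C$ sends to $D$ after hearing from all its other neighbors, and the message is a potential over $C\cap D$ satisfying

$$
m_{C\to D}\;\propto\;\sum_{C\setminus D}\phi_C\prod_{E\sim C,\;E\ne D}m_{E\to C}. \tag{1}
$$

## 4 Lazy Inference With LJFs

### 4.1 Local Lazy Propagation

An agent receives one message per linkage from each adjacent agent. Local propagation, called UnifyPotential\* in [9], uses the messages from a specified set of adjacent agents and treats them as additional factors at their hosts. Thus (1) holds in the local JT, where $\phi_C$ is the product of the tables of $C$ and the linkage messages in use at $C$. The resulting *belief* of $C$ is

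$$
B_C=\phi_C\prod_{E\sim C}m_{E\to C}.
$$

### 4.2 Lazy Communication

To send to an adjacent agent, an agent first propagates locally, using the messages from all its other adjacent agents. It then roots the linkage tree and runs the following algorithm.

**Algorithm 1 (SendLinkageMsg)** *For each linkage $Q$:*

1. *Obtain $u_Q$ by summing the belief of the sending host down to $Q$.*
2. *If $Q$ has parent $Q'$, obtain $v_Q$ by summing $u_{Q'}$ down to $Q\cap Q'$. At the root, put $v_Q=1$.*
3. *Cancel the factors common to the lists $u_Q$ and $v_Q$. For each remaining factor $f$ of the second list, replace the factors of the first list that overlap $f$ by their product divided by $f$. Send the resulting list $\alpha_Q$ to the receiving host.*

Below, $u_Q$ and $v_Q$ denote the products before step 3. At a configuration where $v_Q>0$, all its factors are positive, so each operation in step 3 preserves the ratio of the two lists. Hence

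$$
\alpha_Q=u_Q/v_Q\qquad\text{wherever } v_Q>0. \tag{2}
$$

A division by zero may return any finite nonnegative value.

**Algorithm 2 (CommunicateBeliefLLJF)** *Root the hypertree at any agent. Make an inward and an outward pass, computing each transmission as above. Then let every agent propagate locally, using the messages from all its adjacent agents.*

We write $M_{i\to j}=\prod_Q\alpha_Q$ for the product of everything that $A_i$ sends to $A_j$.

### 4.3 An Example

Let $T$ be the chain $\{a,b,x\}-\{b,c,y\}-\{c,y,z\}$ with positive potentials $f,g,h$, and let $I=\{a,b,c\}$. The first cluster reduces to the linkage $\{a,b\}$. The other two merge and reduce to $\{b,c\}$. The marginal on $I$ is $pq$, where $p=\sum_x f$ and $q=\sum_{y,z}gh$.

The link between these two pieces carries the messages $m=\sum_a p$ and $m'=\sum_c q$. The hosts supply $pm'$ and $qm$, and the only divisor is $mm'$. Division removes the two messages and leaves $pq$. The general proof follows this calculation.

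## 5 Soundness

The lemma below says that the messages entering a subtree account for everything outside it.

**Lemma 2** *Let a JT carry potentials $\phi_C$ with product $B$, and messages satisfying (1). Let $W$ be a subtree and $N_W$ the union of its clusters. Then*

$$
B^{\downarrow N_W}\;\propto\;\prod_{C\in W}\Big(\phi_C\prod_{E\sim C,\;E\notin W}m_{E\to C}\Big). \tag{3}
$$

Proof:

For the whole tree, (3) is the definition of $B$. Every other subtree is reached by removing leaves one at a time. So assume (3) for $W$, and let $C$ be a leaf of $W$ with neighbor $D\in W$. By the JT property, the variables that leave $N_W$ when $C$ is removed are exactly those of $C\setminus D$. Sum them out of (3). On the right they occur only in the factor indexed by $C$, which becomes $m_{C\to D}$ by (1). This is (3) for $W\setminus\{C\}$. □

Taking $W=\{C\}$, and then summing out $C\setminus D$ for a neighbor $D$, gives

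$$
B^{\downarrow C}\propto\phi_C\prod_{E\sim C}m_{E\to C},
\qquad
B^{\downarrow C\cap D}\propto m_{C\to D}\,m_{D\to C}. \tag{4}
$$

Next we show that the linkage messages multiply to the marginal on the interface.

**Proposition 3** *Let $T$ be a local JT over $N$, with linkage tree $L$ for an interface $I$. Let local propagation be performed with cluster potentials $\phi_C$ whose product is $B$, followed by SendLinkageMsg. Then*

$$
\prod_{Q\in L}\alpha_Q\;\propto\;B^{\downarrow I}.
$$

Proof:

*Cut.* The clusters of $T$ that were merged to form a linkage $Q$ make up a subtree, which we call the *piece* of $Q$. Let $N_Q$ be the union of these original clusters. The pieces partition $T$, and the links between pieces are the links of $L$.

Definition 1 deletes exactly the variables outside $I$, and it deletes each one only after all clusters containing it have merged. Hence $N_Q\cap I=Q$, and each variable outside $I$ lies in just one $N_Q$. If a link $C\sim D$ joins the pieces of $Q$ and $Q'$, the JT property of $T$ and these two facts give

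$$
C\cap D=N_Q\cap N_{Q'}=Q\cap Q'.
$$

*Multiply and sum.* Multiply (3) over all pieces. Each $\phi_C$ occurs once, and each link between pieces contributes its two messages. By (4),

$$
\prod_Q B^{\downarrow N_Q}\;\propto\;B\prod_Z B^{\downarrow Z},
$$

where $Z$ runs over the separators of $L$, one for each link. A variable outside $I$ occurs in one factor on the left, and only in $B$ on the right. Summing out these variables gives

$$
\prod_Q B^{\downarrow Q}\;\propto\;B^{\downarrow I}\prod_Z B^{\downarrow Z}. \tag{5}
$$

*Divide.* By (4) at the hosts, $u_Q\propto B^{\downarrow Q}$. Hence $v_Q\propto B^{\downarrow Q\cap Q'}$ when $Q$ has parent $Q'$, and (5) reads

$$
\prod_Q u_Q=c\,B^{\downarrow I}\prod_Q v_Q
$$

for a constant $c>0$. Fix a configuration of $I$. By step 2 of Algorithm 1, $v_Q>0$ if $Q$ is the root or its parent has $u_{Q'}>0$.

If every $u_Q$ is positive, then so is every $v_Q$, and (2) gives $\prod_Q\alpha_Q=cB^{\downarrow I}$. Otherwise, choose $Q$ nearest the root with $u_Q=0$. Then $v_Q>0$, so $\alpha_Q=0$ by (2). Also $B^{\downarrow I}\le B^{\downarrow Q}=0$. The same equation therefore holds, with both sides zero. □

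The main theorem is now Lemma 2 applied to the hypertree.

**Theorem 4 (Theorem 7 in [9])** *After CommunicateBeliefLLJF in the LJF of an MSBN, every agent $A_i$ satisfies*

$$
\beta_i\prod_{k\sim i}M_{k\to i}\;\propto\;B_F^{\downarrow N_i}.
$$

Proof:

Agent $A_i$ sends to $A_j$ after hearing from its other neighbors, and uses exactly their messages. By Proposition 3,

$$
M_{i\to j}\;\propto\;\sum_{N_i\setminus N_j}\beta_i\prod_{k\sim i,\;k\ne j}M_{k\to i}. \tag{6}
$$

This is (1) for the hypertree with potentials $\beta_i$. The first formula of (4) is then the claim. □

Exactness at each cluster follows at once.

**Corollary 5 (Corollary 8 in [9])** *After CommunicateBeliefLLJF, every cluster $C$ of every local JT satisfies $B_C\propto B_F^{\downarrow C}$.*

Proof:

By Theorem 4, the potentials used in the final propagation of $A_i$ have product proportional to $B_F^{\downarrow N_i}$. Apply (4) in $T_i$. □

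*Note.* Two agents may share one linkage tree instead of each using its own. This changes nothing, because JTs on the same clusters have the same separators, with multiplicity [2]. Indeed, for a set $X$ contained in some cluster, the clusters containing $X$ form a subtree, so they outnumber the separators containing $X$ by one. These counts determine the multiplicities, starting from the largest sets. Both operations of Definition 1 preserve the JT property, so (5) holds for any JT on the linkages. The division step applies to that tree as written.

## 6 Enter Observations

An agent enters an observation $x=x_0$ by substituting $x_0$ into its potentials and discarding factors that become constant. Equivalently, it gives $x$ the single state $x_0$. We take this view, which leaves all trees unchanged.

In CommunicateBeliefLLJF\*, each transmission also carries the observations on the interface that the sender knows. Before each local propagation, an agent enters all observations it knows into all potentials it holds.

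This description makes explicit two points that are implicit in [9]: observations travel in both passes, and they are entered into received linkage messages too. Without these provisions an observed variable could remain in the domain of a final belief, which [9] excludes.

The next theorem shows that the delay in learning an observation is harmless.

**Theorem 6 (Theorem 9 in [9])** *Let $Obs=obs$ be observations with $P(obs)>0$, each entered by an agent whose subdomain contains the variable. After CommunicateBeliefLLJF\* as described above, every cluster $C$ satisfies*

$$
B_C\propto P(C\setminus Obs\mid obs).
$$

Proof:

Proposition 3 gives (6) for each transmission, with the observations then known to the sender substituted. The constants discarded on the way are positive. To see this, fix a configuration of positive probability that agrees with $obs$. All tables are positive there. By (6), taken in the order of sending, so is each $M_{i\to j}$, and hence each of its factors.

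An observed variable in $N_i\setminus N_j$ occurs only on $A_i$'s side of the link to $A_j$. It belongs to every subdomain on the path from its observer to $A_i$. Its value therefore reaches $A_i$ before $A_i$ sends to $A_j$.

Consequently, no observed variable still unknown to $A_i$ is summed over in (6), and we may substitute its value on both sides. Thus (6) holds with all of $obs$ substituted into all tables and messages. The substituted tables have product proportional to $P(\,\cdot\mid obs)$.

By the end, each agent has learned every observation in its subdomain along the same paths, so it holds these substituted tables and messages. By (4) on the hypertree, their product at $A_i$ is proportional to $P(N_i\setminus Obs\mid obs)$. Applying (4) in $T_i$ finishes the proof. □

Between communications, an agent can take further observations into account by itself.

**Theorem 7 (Theorem 10 in [9])** *After the communication in Theorem 6, let $A_i$ enter further observations $Obs'=obs'$ on its subdomain, with $P(obs,obs')>0$. Let it then propagate locally, using all received messages. Every cluster $C$ of $T_i$ satisfies*

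$$
B_C\propto P\big(C\setminus(Obs\cup Obs')\mid obs,obs'\big).
$$

Proof:

By the preceding proof, the potentials held by $A_i$ have product proportional to $P(N_i\setminus Obs\mid obs)$. Substituting $obs'$ makes it proportional to $P(N_i\setminus(Obs\cup Obs')\mid obs,obs')$. This is not identically zero, so any discarded constant is positive. Apply (4) in $T_i$. □

## 7 Remarks

The proof of Theorem 4 contains one induction, that of Lemma 2. It replaces both the propagation theorem quoted in [9] and the induction over agents given there.

The main saving is in (5). That formula does not follow just from $L$ being a JT. For instance, let $T$ be the single cluster $\{a,b,x\}$, with all three variables equal to one fair coin. The tree $\{a\}-\{b\}$ is a JT over $\{a,b\}$ and has hosts in $T$, yet $P(a,b)\ne P(a)P(b)$. A complete proof must therefore use the way a linkage tree is built.

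The earlier route does so by passing the independence structure of $T$ to $L$ and then invoking the product formula for decomposable distributions. Here Definition 1 is used only to name the pieces, and (5) follows from one multiplication and one summation. No division occurs before (5), so zeros need attention only in the last step of Proposition 3.
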